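\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\bf A Short Consistency Proof for the Estimator of Tail Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the uniform consistency of the rank-based estimator of tail heterogeneity that Einmahl and He (2025) use in their confidence bounds on the ultimate 100-meter records. The estimator is a partial sum of a doubly stochastic matrix and therefore obeys a deterministic Lipschitz inequality. This one inequality reduces the problem to the means and variances of three counts, and it also makes the convergence uniform. No limit theory for order statistics or empirical processes is used. The proof needs fewer assumptions than the original one: the number of records per athlete may be unbounded, and the limit function has to exist only for the intermediate sequence that is actually used. It also yields convergence in mean and an explicit finite-sample error bound.
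\end{abstract}

\noindent{\it Keywords:} Doubly stochastic matrix; extreme value statistics; heterogeneous data; ranks; uniform consistency.

\section{Introduction}

Top sprinters differ in ability, and these differences matter when their results are pooled to find out how fast a human can run. Building on the extreme value theory for heterogeneous data of He and Einmahl (2024), Einmahl and He (2025), henceforth EH2025, obtain 95\% lower confidence bounds on the ultimate 100-meter records of 9.49 seconds for men and 10.20 seconds for women. These bounds incorporate a variance reduction of about 35\%, which is computed from an estimator of tail heterogeneity. The uniform consistency of that estimator, their Lemma~A.1, is the mathematical result proved in that paper. Here we ask how simply it can be proved.

The natural approach, followed in EH2025, starts from an oracle statistic that uses the unknown population thresholds. The estimator is this oracle evaluated at random order statistics. One then needs uniform convergence of the oracle, a limit theorem for intermediate order statistics of heterogeneous data, and a second uniformity argument for the estimator itself. Einmahl and He (2026), henceforth EH2026, treat a related statistic at a fixed quantile level in the same direction.

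We go in the opposite direction and view \emph{the oracle as the estimator evaluated at random exceedance counts}. Up to rounding, the estimator is Lipschitz in every sample, because ranks are equally spaced. A random argument therefore costs no more than its standard deviation, plus the rounding error. The same Lipschitz property turns pointwise convergence into uniform convergence.

Section~2 gives the model for the data and Section~3 presents the estimator and its use. Section~4 compares our argument with earlier work and Section~5 concludes. The general theorem, which contains Lemma~A.1 of EH2025, and its complete proof are in the Appendix, which can be read directly after Section~2.

\section{The Multiple Records Data}\label{sec:data}

We use the model of EH2025. For each $n$, the speeds $X_1,\ldots,X_n$ are independent, with distributions that may depend on $n$. The indices are partitioned into non-random groups $I_1,\ldots,I_p$, one for each athlete, of sizes $m_1,\ldots,m_p\ge2$. Within a group the speeds are identically distributed. The average $F_n$ of the $n$ distribution functions is continuous.

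Each of the $n$ distribution functions is then continuous, since a jump in one of them would be a jump in $F_n$. Hence ties have probability zero. We discard this null event, so that the ascending ranks $R_1,\ldots,R_n$ are a permutation of $1,\ldots,n$. Put $U_i=1-F_n(X_i)$. A record chosen uniformly at random has distribution function $F_n$, so the probability integral transform gives
\begin{equation}\label{pit}
\sum_{i=1}^n P(U_i<t)=nt,\qquad 0\le t\le1.
\end{equation}
The number of tail observations is a positive integer $k=k(n)$. In limit statements it is an intermediate sequence:
\begin{equation}\label{k}
k\to\infty,\qquad k/n\to0,\qquad\text{as }n\to\infty.
\end{equation}

\section{Methodology for Heterogeneous Tails}

\subsection{Estimating Heterogeneity from Pairs of Records}

He and Einmahl (2024) measure tail heterogeneity by
\[
\lambda(u)=\lim_{n\to\infty}\frac1k\sum_{i=1}^n P\Big(U_i<\frac kn\Big)P\Big(U_i<\frac{k}{nu}\Big),\qquad u>0,
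\]
where the limit is assumed to exist. The estimator of EH2025 counts pairs of fast records that belong to the same athlete:
\[
\widehat\lambda(u)=\frac1k\sum_{\ell=1}^p\frac1{m_\ell-1}\sum_{i,j\in I_\ell,\ i\ne j}\ind\Big[R_i>n-k,\ R_j>n-\frac ku\Big].
\]
The property needed in the application is that, under \eqref{k}, for every $\delta>0$,
\begin{equation}\label{lam}
\sup_{u\ge\delta}\big|\widehat\lambda(u)-\lambda(u)\big|\xrightarrow{P}0.
\end{equation}
This is a special case of Theorem~\ref{main} in the Appendix.

\subsection{Consistent Estimates of the Variance Reduction}

The confidence bounds rest on the asymptotic normality of an endpoint estimator. EH2025 quote that result from He and Einmahl (2024), and we do not reprove it. For an extreme value index $\gamma<0$, the asymptotic variance is $1-\Delta$ times its i.i.d.\ value, where
\[
\Delta=c_0(\gamma)\lambda(1)+c_1(\gamma)J_\lambda(-\gamma)+c_2(\gamma)J_\lambda(-2\gamma),
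\]
with $J_\lambda(s)=(1+s)\int_0^1u^s\lambda(u)\,du$ and explicit continuous functions $c_0,c_1,c_2$. Both $\lambda$ and $\widehat\lambda$ take values in $[0,1]$, so for $0<\delta<1$,
\[
\sup_{s\ge0}\big|J_{\widehat\lambda}(s)-J_\lambda(s)\big|\le\delta+\sup_{u\ge\delta}\big|\widehat\lambda(u)-\lambda(u)\big|.
\]
As $J_\lambda$ is continuous, \eqref{lam} shows that plugging in $\widehat\lambda$ and any consistent estimator of $\gamma$ gives a consistent estimator of $\Delta$.

\section{Comparison with Earlier Proofs}

\subsection{Order Statistics are Not Needed}

The proof in EH2025 consists of five steps:
\begin{enumerate}
\item the mean and variance of the oracle, using $\max_\ell m_\ell=O(1)$;
\item uniform convergence of the oracle, using continuity of its limit;
\item convergence of the scaled intermediate order statistics of the $U_i$, for which the supplement of Einmahl and He (2023) is cited, while a direct proof is mentioned but omitted;
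\item substitution of these order statistics into the oracle;
\item uniform convergence of the estimator, using monotonicity and homogeneity as in Theorem~7.2.1 of de Haan and Ferreira (2006).
\end{enumerate}
We keep the first step, with a variance bound that does not involve the group sizes. Steps 2--4 are replaced by one application of inequality \eqref{lip} to two sums of independent Bernoulli variables. The same inequality settles step~5, and no regularity of the limit function has to be known beforehand.

\subsection{The Ingredients Have Precedents}

The oracle and the computation of its mean are taken from EH2025. The closest precedent for \eqref{lip} is the proof of Lemma~2 in EH2026, where the increments of an oracle with the same pair weights are bounded by those of the empirical distribution function. That paper also allows groups of any size. It concerns a single non-extreme quantile level. It controls the empirical quantile through a theorem of Bretagnolle on the Kolmogorov--Smirnov statistic, combines this with stochastic continuity of the oracle, and computes the variance from four binomial moments.

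Normalized partial sums of doubly stochastic matrices are the discrete copulas of Koles\'arov\'a et al.\ (2006), and their Lipschitz property is well known. Stupfler (2019) and Daouia et al.\ (2026) simplify proofs for empirical mean excesses by passing from random to non-random thresholds. Our variance bound is the usual one for sums of locally dependent indicators, and the closing finite-net argument is classical. What we add is the reversed representation \eqref{oracle}, which lets these elementary facts prove the whole result.

\section{Summary and Conclusion}

The uniform consistency of the heterogeneity estimator comes down to the fact that every record distributes a total weight of one over the other records of the same athlete. This fact gives the Lipschitz inequality as well as the mean and the variance bound for the oracle. Since the group sizes play no role, the estimator remains consistent in this model when no cap is placed on the number of records per athlete.

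\appendix
\section{Appendix}

In the setting of Section~\ref{sec:data}, define for $x,y\ge0$
\begin{align*}
R^{(n)}(x,y)&=\frac1k\sum_{i=1}^nP(U_i<kx/n)\,P(U_i<ky/n),\\
\widehat R(x,y)&=\frac1k\sum_{\ell=1}^p\frac1{m_\ell-1}\sum_{i,j\in I_\ell,\ i\ne j}\ind[R_i>n-kx,\ R_j>n-ky].
\end{align*}
Lemma~A.1 of EH2025 assumes that $\max_\ell m_\ell=O(1)$ and that $R^{(n)}$ converges pointwise to a function $R$ for all intermediate sequences. It concludes that $\sup_{[0,M]^2}|\widehat R-R|\xrightarrow{P}0$ for each such sequence and each $M>0$. By Markov's inequality this follows from the next theorem with $K=[0,M]^2$. The choice $K=\{1\}\times(0,1/\delta]$ gives \eqref{lam}.

\begin{thm}\label{main}
Let $M>0$. If $kM\le n$, then for all $x,y\in[0,M]$,
\begin{equation}\label{point}
\E\big|\widehat R(x,y)-R^{(n)}(x,y)\big|\le4\sqrt{M/k}+2/k.
\end{equation}
If $R^{(n)}\to R$ pointwise on a set $K\subset[0,M]^2$ for a sequence $k$ satisfying \eqref{k}, then for that sequence
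\begin{equation}\label{unif}
\E\sup_{K}\big|\widehat R-R\big|\to0.
\end{equation}
\end{thm}

\begin{proof}
Let $w_{ij}=1/(m_\ell-1)$ if $i$ and $j$ are distinct elements of the same group $I_\ell$, and $w_{ij}=0$ otherwise. Every row and column of $(w_{ij})$ sums to one. We have $k\widehat R(x,y)=S(kx,ky)$, where
\[
S(a,b)=\sum_{i,j}w_{ij}\,\ind[R_i>n-a,\ R_j>n-b].
\]
The ranks are distinct integers, so moving $a$ to $a'$ affects at most $|a-a'|+1$ rows of this sum, and likewise for $b$ and the columns. Hence
\begin{equation}\label{lip}
|S(a,b)-S(a',b')|\le|a-a'|+|b-b'|+2.
\end{equation}

Fix $x,y\in[0,M]$ and put
\[
\xi_i=\ind[U_i<kx/n],\quad \eta_i=\ind[U_i<ky/n],\quad A=\sum_i\xi_i,\quad B=\sum_i\eta_i.
\]
Since $1-F_n$ is non-increasing, the records with $\xi_i=1$ are the $A$ largest and those with $\eta_i=1$ are the $B$ largest. Thus the oracle is
\begin{equation}\label{oracle}
T:=\sum_{i,j}w_{ij}\,\xi_i\eta_j=S(A,B).
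\end{equation}

By independence and \eqref{pit}, $\var A\le\E A=kx$ and $\var B\le\E B=ky$. If $w_{ij}>0$, then $X_i$ and $X_j$ are i.i.d., so
\[
\E T=\sum_{i,j}w_{ij}\,\E\xi_i\,\E\eta_i=kR^{(n)}(x,y).
\]
The terms of $T$ that lie in rows $i,j$ or in columns $i,j$ have a sum between 0 and 4, and the rest of $T$ is independent of $\xi_i\eta_j$. So $\cov(\xi_i\eta_j,T)\le4\,\E(\xi_i\eta_j)$, and as $T\le A$,
\[
\var T=\sum_{i,j}w_{ij}\cov(\xi_i\eta_j,T)\le4\,\E T\le4kx.
\]
Now \eqref{lip}, \eqref{oracle} and the Cauchy--Schwarz inequality give
\[
\E|S(kx,ky)-\E T|\le\E|A-kx|+\E|B-ky|+2+\E|T-\E T|\le4\sqrt{kM}+2.
\]
Division by $k$ proves \eqref{point}.

For the second claim, $kM\le n$ for large $n$, so \eqref{point} gives $\E|\widehat R(z)-R(z)|\to0$ for every $z\in K$. By \eqref{lip}, $|\widehat R(z)-\widehat R(z')|\le\|z-z'\|_1+2/k$. Letting $n\to\infty$ shows that $|R(z)-R(z')|\le\|z-z'\|_1$ on $K$. Given $\varepsilon>0$, choose a finite set $G\subset K$ such that every point of $K$ is within $\|\cdot\|_1$-distance $\varepsilon$ of $G$. Then
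\[
\E\sup_K\big|\widehat R-R\big|\le\sum_{z\in G}\E\big|\widehat R(z)-R(z)\big|+2\varepsilon+\frac2k\ \longrightarrow\ 2\varepsilon.
\]
Since $\varepsilon$ is arbitrary, \eqref{unif} follows.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Daouia, A., Hachem, J., and Stupfler, G. (2026), ``Extreme Value Inference for Heterogeneous Heavy-Tailed Data: A Derandomization Theory,'' Working Paper 1727, Toulouse School of Economics.

\item Einmahl, J. H. J., and He, Y. (2023), ``Extreme Value Inference for Heterogeneous Power Law Data,'' \emph{The Annals of Statistics}, \textbf{51}, 1331--1356.

\item Einmahl, J. H. J., and He, Y. (2025), ``Accurate Estimates of Ultimate 100-Meter Records,'' arXiv:2502.04085.

\item Einmahl, J. H. J., and He, Y. (2026), ``Tighter Confidence Intervals for Quantiles of Heterogeneous Data,'' arXiv:2601.17302.

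\item de Haan, L., and Ferreira, A. (2006), \emph{Extreme Value Theory: An Introduction}, New York: Springer.

\item He, Y., and Einmahl, J. H. J. (2024), ``Extreme Value Inference for General Heterogeneous Data,'' SSRN preprint 4816397.

\item Koles\'arov\'a, A., Mesiar, R., Mordelov\'a, J., and Sempi, C. (2006), ``Discrete Copulas,'' \emph{IEEE Transactions on Fuzzy Systems}, \textbf{14}, 698--705.

\item Stupfler, G. (2019), ``On a Relationship Between Randomly and Non-Randomly Thresholded Empirical Average Excesses for Heavy Tails,'' \emph{Extremes}, \textbf{22}, 749--769.

\end{list}

\end{document}
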